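# Symmetric Elliptic Vector Quasi-Variational Inequalities under Oscillating Perturbations: the G-Closure in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weak Vector Quasi-Variational Inequalities of obstacle type, defined by $m$ linear symmetric elliptic operators on a bounded open subset of $\mathbb R^d$, are studied under arbitrary equi-elliptic perturbations of the coefficients. Along a subsequence, the solution sets upper converge to that of a relaxed problem, whose coefficients may depend nonlinearly on the scalarizing weight. For $d\ge3$, we determine the smallest class of relaxed problems that contains the vector problems and is closed under $G$-limits of equi-elliptic sequences. It consists of those whose coefficients are, almost everywhere, limits of Schur complements of positive matrix pencils in the weight. Each of them is approached by vector problems with isotropic coefficients that are equi-coercive, though in general not equi-bounded. We also prove that homogeneity and the Herglotz property characterize these limits of Schur complements if and only if $m\le3$.

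**Key words:** *Vector Quasi-Variational Inequalities, Painlevé-Kuratowski convergence, G-closure, homogenization, Schur complements, Bessmertnyĭ class*

**Mathematics Subject Classification:** *49J40, 35B27, 49J45, 47A56, 90C29*

## 1 Introduction

Lignola, Morgan and Scalzo [16] studied the upper convergence of the solution sets of weak Vector Quasi-Variational Inequalities when the operators converge pointwise, or graphically for the strong topologies. Related results, including sufficient conditions for lower convergence, appear in [9] and [12]. In these works the limit problem is given in advance and has the same form as the perturbed ones. Their hypotheses leave out a basic perturbation of elliptic problems, the rapid oscillation of the coefficients. With one criterion, oscillations are handled by Spagnolo's $G$-convergence ([21], [5]), and the limit is again an elliptic inequality. With two criteria this is already false (Example 3.1). So one has to ask which problems are limits of vector problems.

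We answer this question for linear symmetric operators with obstacle constraints in dimension $d\ge3$, when no bound on the ellipticity ratio is prescribed. A limit problem is described by a matrix $b(x,\lambda)$ depending on a weight $\lambda$. Theorem 3.2 says that the only restriction on an elliptic $b$ is that $b(x,\cdot)$ be a limit of Schur complements of positive pencils. Such Schur complements were studied by Bessmertnyĭ [4] in network theory. They are homogeneous and have positive real part on a product of half-planes (the Herglotz property). Whether these properties characterize the class in three or more variables is a question discussed in [14]. We prove that they do for three variables (Theorem 3.3), and that they do not for four or more (Example 3.2).

The necessary conditions are known in substance from the theory of composites ([3], [10], [18], [19]). Our main contributions are the two converses. In a composite each point carries just one conductivity $\lambda_i$, which imposes further restrictions; here the coefficients of the criteria are free. Approximation by isotropic coefficients for $m=1$ is due to Marino and Spagnolo [17], and thin conducting fibres are used for a scalar closure problem in [6]. For scalar rational functions, Theorem 3.3 is closely related to determinantal representations of hyperbolic plane curves ([13], [20]; see also [18]). We know of no earlier proof for general matrix functions. Our argument adapts the model of $\Gamma$-isometries in [1], and is akin to the factorization method of [11]. The sum-of-squares obstruction used in Example 3.2 is not new: see [4] and [15].

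## 2 Settings and Preliminaries

Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open, and let $U=H^1_0(\Omega)$ with the norm $\|\nabla u\|_{L^2}$. For sets $H_n\subseteq U$:

- $w\text{-Limsup}\,H_n$ is the set of weak limits of sequences $u_k\in H_{n_k}$, with $n_k\to\infty$;
- $w\text{-Liminf}\,H_n$ is the set of weak limits of sequences with $u_n\in H_n$ for large $n$.

We denote by $\mathbb S^d$ the real symmetric $d\times d$ matrices. For $0<\alpha\le\beta$, $\mathcal M(\alpha,\beta)$ is the set of measurable $a:\Omega\to\mathbb S^d$ with $\alpha I\le a\le\beta I$. For $\lambda\in\mathbb R^m_+$ we put $|\lambda|=\sum\lambda_i$. The simplex $\Delta=\{\lambda\in\mathbb R^m_+:|\lambda|=1\}$ has vertices $e_i$, and $e=(1,\dots,1)$. Functions on $\Delta$ are extended to $\mathbb R^m_+$ by positive homogeneity of degree one.

Let $C_+$ be the set of strictly positive continuous functions on $\overline\Omega$, and let $K(\psi)=\{v\in U:v\le\psi\text{ a.e.}\}$. An *obstacle map* is a map $\Psi:U\to C_+$ that is sequentially continuous from the weak to the uniform topology. Given such a map, $a^1,\dots,a^m\in\mathcal M(\alpha,\beta)$ and $f=(f^1,\dots,f^m)\in(U^*)^m$, put

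$$\langle Au,v\rangle=\Big(\int_\Omega a^i\nabla u\cdot\nabla v-\langle f^i,v\rangle\Big)_{i=1}^m,\qquad S(u)=K(\Psi(u)).$$

The weak problem of [16] is then

$$(WVQ):\quad\text{find }u\in S(u)\text{ such that }\langle Au,v-u\rangle\notin-\operatorname{int}\mathbb R^m_+\quad\forall\,v\in S(u).$$

For $a\in\mathcal M(\alpha,\beta)$, $g\in U^*$ and $\psi\in C_+$, let $\sigma(a,g,\psi)$ be the minimizer of $\frac12\int a\nabla v\cdot\nabla v-\langle g,v\rangle$ on $K(\psi)$. The following classical estimates do not involve $\beta$:

$$\begin{gathered}\|\sigma(a,g,\psi)\|\le\|g\|/\alpha,\qquad\|\sigma(a,g,\psi)-\sigma(a,g',\psi)\|\le\|g-g'\|/\alpha,\\ \|\sigma(a,g,\psi)-\sigma(a,g,\psi')\|_{L^\infty}\le\|\psi-\psi'\|_\infty .\end{gathered}\tag{1}$$

For the last one, test the inequalities satisfied by the two solutions $u,u'$ with $u-w$ and $u'+w$, where $w=(u-u'-\|\psi-\psi'\|_\infty)^+$.

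An *elliptic family* is a function $b:\Omega\times\Delta\to\mathbb S^d$, measurable in $x$ and continuous in $\lambda$, with $\alpha I\le b\le\beta I$ for some $0<\alpha\le\beta$. It is *linear* if $b(x,\lambda)=\sum\lambda_ia^i(x)$, and *isotropic* if its values are multiples of $I$. A sequence of families is *equi-elliptic* if the same $\alpha,\beta$ serve for all its terms. With $f(\lambda)=\sum\lambda_if^i$, the *relaxed problem* is

$$(RQ):\quad\text{find }u\in U\text{ such that }u=\sigma\big(b(\cdot,\lambda),f(\lambda),\Psi(u)\big)\text{ for some }\lambda\in\Delta .$$

Its solution set is denoted by $WQ(b,f,\Psi)$. For a linear family this is the solution set of $(WVQ)$, as one sees by separating the convex set $\{\langle Au,v-u\rangle:v\in S(u)\}$ from $-\operatorname{int}\mathbb R^m_+$.

A sequence $(a_n)_n$ in $\mathcal M(\alpha,\beta)$ *$G$-converges* to $a$ if, for every $g\in U^*$, the solutions in $U$ of $-\operatorname{div}(a_n\nabla u)=g$ converge weakly to that of $-\operatorname{div}(a\nabla u)=g$. For an open cube $Q\subseteq\Omega$, define $[a]_Q\in\mathbb S^d$ by

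$$[a]_Q\,\xi\cdot\xi=\min_{w\in H^1_0(Q)}\frac1{|Q|}\int_Qa(\xi+\nabla w)\cdot(\xi+\nabla w).$$

This matrix lies between the harmonic and the arithmetic mean of $a$ on $Q$.

**Proposition 2.1** ([21]; [2], Chapter 1; [8], Chapters 21–25)

i) *$\mathcal M(\alpha,\beta)$ is sequentially compact for $G$-convergence. $G$-limits are unique, preserve the order of matrices and commute with restriction to open subsets. In $\mathcal M(\alpha,\beta)$, convergence almost everywhere implies $G$-convergence.*

ii) *If $a_n$ $G$-converges to $a$, then $\int a\nabla v\cdot\nabla v\le\liminf\int a_n\nabla v_n\cdot\nabla v_n$ whenever $v_n\rightharpoonup v$ in $U$. For each $v$ there is such a sequence along which the energies converge to that of $v$. Moreover, $[a_n]_Q\to[a]_Q$ for every $Q$.*

iii) *If $a$ is $\mathbb Z^d$-periodic, symmetric, bounded and uniformly elliptic, then $a(nx)$ $G$-converges to the constant matrix given by*
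$$a^{\rm hom}\xi\cdot\xi=\min\Big\{\int_{[0,1]^d}a\nabla w\cdot\nabla w:\ w\in H^1_{\rm loc}(\mathbb R^d),\ w-\xi\cdot x\text{ periodic}\Big\}.$$

We say that an equi-elliptic sequence of families $(b_n)_n$ *$G$-converges* to an elliptic family $b$ if $b_n(\cdot,\lambda_n)$ $G$-converges to $b(\cdot,\lambda)$ whenever $\lambda_n\to\lambda$ in $\Delta$. The *$G$-closure* $\mathcal G$ is the smallest class of elliptic families that contains the linear ones and is closed under such limits.

To compare families without a common upper bound, we fix a dense sequence $(g_j,\psi_j)_j$ in $U^*\times C_+$ and use the pseudo-distance

$$D(b,b')=\sum_j2^{-j}\min\Big\{1,\ \sup_{\lambda\in\Delta}\big\|\sigma(b(\cdot,\lambda),g_j,\psi_j)-\sigma(b'(\cdot,\lambda),g_j,\psi_j)\big\|_{L^2}\Big\}.$$

A *pencil* is a function $M(\lambda)=\sum\lambda_iM_i$ with $M_i\in\mathbb S^{d+r}$, $r\ge0$. It is *positive* (resp. *nonnegative*) if every $M_i$ is positive definite (resp. semidefinite). The *Schur complement* of a positive semidefinite $M\in\mathbb S^{d+r}$ is the matrix $b\in\mathbb S^d$ with

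$$b\,\xi\cdot\xi=\inf_{\eta\in\mathbb R^r}M(\xi,\eta)\cdot(\xi,\eta).$$

With $\Pi=\{z\in\mathbb C:\operatorname{Re}z>0\}$, we consider two subsets of $C(\Delta;\mathbb S^d)$:

▷ $\mathcal B^d_m$ is the uniform closure of the Schur complements of positive pencils of all sizes;

▷ $\mathcal P^d_m$ consists of the functions whose homogeneous extension to $]0,\infty[^m$ has a holomorphic extension to $\Pi^m$ with $\operatorname{Re}b(z)\ge0$.

These holomorphic extensions are complex symmetric, so their real and Hermitian parts agree.

**Proposition 2.2**

i) *If nondecreasing, positively homogeneous functions $b_k:\mathbb R^m_+\to\mathbb S^d$ converge pointwise to a continuous function, then they converge uniformly on $\Delta$.*

ii) *Let $b\in C(\Delta;\mathbb S^d)$ be the pointwise limit on $]0,\infty[^m$ of functions $b_k$, each of which belongs to $\mathcal B^d_m$ or is the Schur complement of a nonnegative pencil. Then $b\in\mathcal B^d_m$.*

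iii) *$\mathcal B^d_m$ is a convex cone. If $b\in\mathcal B^d_m$ and $P\in\mathbb R^{d\times k}$, then $P^TbP\in\mathcal B^k_m$. If $b\in\mathcal B^{d+r}_m$ is positive definite on $\Delta$, then its Schur complement belongs to $\mathcal B^d_m$.*

iv) *$\mathcal B^d_m\subseteq\mathcal P^d_m$. In $\mathcal P^d_m$, uniform convergence on $\Delta$ implies locally uniform convergence on $\Pi^m$.*

*Proof.* i) If $\lambda_k\to\lambda$ in $\Delta$ and $0<\delta<1$, then $(1-\delta)b_k(\lambda)\le b_k(\lambda_k)\le b_k(\lambda+\delta e)$ for large $k$. This gives continuous, hence uniform, convergence on $\Delta$.

ii) Each $b_k$ is nondecreasing and homogeneous, hence continuous on $]0,\infty[^m$. Put $b_k^\delta(\lambda)=b_k(\lambda+\delta|\lambda|e)$. If $b_k\in\mathcal B^d_m$, then $b_k^\delta\in\mathcal B^d_m$ by substitution in the approximating pencils. If $b_k$ comes from a nonnegative pencil $M$, the same follows from i), using the positive pencils $M(\lambda+\delta|\lambda|e)+\varepsilon|\lambda|I$ with $\varepsilon\downarrow0$. By i), $b_k^\delta\to b^\delta$ uniformly on $\Delta$. Finally, $b^\delta\to b$ uniformly as $\delta\downarrow0$.

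iii) Sums are obtained by using two independent variables $\eta$. Substituting $P\xi$ for $\xi$ gives a nonnegative pencil, so ii) applies. Taking Schur complements is transitive, and is continuous on positive definite matrices.

iv) Let $M$ be a positive pencil and $z\in\Pi^m$. Then $M(z)$ has positive definite real part. So do $M(z)^{-1}$, its upper left $d\times d$ block, and the inverse of this block, which extends the Schur complement. Holomorphic functions with nonnegative real part that are bounded at one point form a normal family, and $]0,\infty[^m$ is a set of uniqueness. Applying this to the functions $b_k(z)\xi\cdot\xi$, $\xi\in\mathbb R^d$, completes the proof. □

## 3 Limits of the Perturbed Problems

We first show that relaxed problems govern the limits of the solution sets. Then we determine $\mathcal G$, and finally we compare $\mathcal B^d_m$ with $\mathcal P^d_m$. The first theorem follows from the scalar theory by standard arguments.

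**Theorem 3.1**

a) *Every equi-elliptic sequence of linear families has a subsequence that $G$-converges to an elliptic family, Lipschitz continuous in $\lambda$.*

b) *If an equi-elliptic sequence $(b_n)_n$ $G$-converges to $b$, then $D(b_n,b)\to0$.*

c) *Let $b_n,b$ be elliptic families and $\Psi_n,\Psi$ obstacle maps such that:*

- i) *$b_n,b\ge\alpha I$ for some $\alpha>0$, and $D(b_n,b)\to0$;*
- ii) *$f_n\to f$ in $(U^*)^m$;*
- iii) *$\Psi_n(u_n)\to\Psi(u)$ uniformly whenever $u_n\rightharpoonup u$.*

*Then:*
$$w\text{-Limsup}\,WQ(b_n,f_n,\Psi_n)\subseteq WQ(b,f,\Psi).$$
*If the equation in $(RQ)$ has only one solution for each $\lambda$, as happens when $\Psi$ is constant, then also*
$$WQ(b,f,\Psi)\subseteq w\text{-Liminf}\,WQ(b_n,f_n,\Psi_n).$$

*Proof.* a) Linear families $a_n$ with bounds $\alpha,\beta$ satisfy

$$a_n(x,\lambda)\le\Big(1+\frac\beta\alpha\|\lambda-\mu\|_1\Big)a_n(x,\mu)\qquad(\lambda,\mu\in\Delta).\tag{2}$$

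Choose a subsequence that $G$-converges at every rational point of $\Delta$. The limits satisfy (2), so they extend to an elliptic family $b$ that is Lipschitz in $\lambda$. Let $\lambda_n\to\lambda$. Comparing with rational points close to $\lambda$ by means of (2), we see that every $G$-cluster point of $a_n(\cdot,\lambda_n)$ equals $b(\cdot,\lambda)$.

b) Let $a_n$ $G$-converge to $a$ in $\mathcal M(\alpha,\beta)$. We claim that $\sigma(a_n,g,\psi)\rightharpoonup\sigma(a,g,\psi)$. Given $v\in K(\psi)$, take $v_n\rightharpoonup v$ with converging energies. Since $v_n\to v$ in $L^2$, there are positive $\delta_n\to0$ such that the measure of $E_n=\{|v_n-v|>\delta_n\}$ tends to zero. Put
$$w_n=v+\max\{-\delta_n,\min\{v_n-v,\delta_n\}\}.$$
The energy of $w_n$ exceeds that of $v_n$ by at most $\beta\int_{E_n}|\nabla v|^2$, and $w_n\rightharpoonup v$. With $c=\min\psi$, the function $cw_n/(c+\delta_n)$ belongs to $K(\psi)$. Using it as a competitor, together with Proposition 2.1 ii), we find that every weak cluster point of the minimizers is the limit minimizer. This proves the claim.

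Hence $\lambda\mapsto\sigma(b(\cdot,\lambda),g,\psi)$ is continuous into $L^2$, and the corresponding maps for $b_n$ converge to it continuously, thus uniformly on $\Delta$.

c) By i) and (1),
$$\sigma(b_n(\cdot,\lambda_n),g_n,\psi_n)\rightharpoonup\sigma(b(\cdot,\lambda),g,\psi)$$
for any convergent sequence $(\lambda_n,g_n,\psi_n)\to(\lambda,g,\psi)$ in $\Delta\times U^*\times C_+$, and likewise along subsequences. Since $\Delta$ is compact, the first inclusion follows.

Now fix $\lambda$. By (1), the map $u\mapsto\sigma(b_n(\cdot,\lambda),f_n(\lambda),\Psi_n(u))$ is a weakly continuous self-map of a closed ball whose radius is independent of $n$. The Schauder-Tychonoff theorem gives a fixed point $u_n$. Every weak cluster point of $(u_n)_n$ solves the limit equation with the same $\lambda$, so uniqueness gives the second inclusion. □

The next example shows that the relaxed problem is really needed.

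**Example 3.1** Let $m=2$ and $\Omega=]0,\pi[^3$. Let $c$ be $1$-periodic, equal to $1$ on $[0,\frac12[$ and to $3$ on $[\frac12,1[$. Put
$$a_n^1=\operatorname{diag}\big(c(nx_1),\tfrac32,\tfrac32\big),\qquad a_n^2=\operatorname{diag}\big(4-c(nx_1),c(nx_2),\tfrac32\big).$$
The $j$-th entry depends only on $x_j$, so $G$-limits are computed by harmonic means. For $\lambda=(1-t,t)$ one finds
$$b(\lambda)=\tfrac32I+\operatorname{diag}(p,q,0),\qquad p=2t(1-t),\qquad q=\frac{3t(1-t)}{2(3+t)}.$$
Take $\Psi\equiv1$ and $f^1=f^2=\varphi_1+\varphi_2$, where $\varphi_1=\sin2x_1\sin x_2\sin x_3$ and $\varphi_2=\sin x_1\sin2x_2\sin x_3$. By Theorem 3.1, the solution sets converge, in both senses, to the set of the functions
$$\frac{\varphi_1}{9+4p+q}+\frac{\varphi_2}{9+p+4q},\qquad0\le t\le1 .$$
This is a simple closed curve, because $p=q=0$ at both ends and $p/q=4(3+t)/3$ in between.

However, $a_n^1$ and $a_n^2$ both $G$-converge to $\frac32I$, so the vector problem built from their limits has a single solution. In fact, no bicriteria problem with continuous strongly monotone components and a fixed closed convex constraint has this curve as its solution set. For such a problem the solution depends continuously on $t$ and the fibres of this map are intervals, so its image is an arc or a point.

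Moreover, the solution sets determine the whole family $b$.

**Proposition 3.1** *If two elliptic families satisfy $WQ(b,f,\Psi)=WQ(b',f,\Psi)$ for all $f$ and all constant $\Psi$, then $b(x,\cdot)=b'(x,\cdot)$ for almost every $x$.*

*Proof.* Let $B_\lambda,B'_\lambda:U\to U^*$ be the corresponding operators. Fix $\lambda\in\Delta$ and $g\in L^\infty(\Omega)$. The function $u=B_\lambda^{-1}g$ is bounded, and we take $\Psi\equiv\|u\|_\infty+1$.

The linear span $Z$ of the compact set $\{B'_\mu u-g:\mu\in\Delta\}$ is $\sigma$-compact, so it has infinite codimension in $U^*$. Choose an injective linear map $\Lambda:\mathbb R^m\to U^*$ whose range meets $Z$ only at $0$, and let $f^i=g+\Lambda(e_i-\lambda)$.

Then $u\in WQ(b,f,\Psi)=WQ(b',f,\Psi)$. Since the obstacle is inactive, $B'_\mu u=g+\Lambda(\mu-\lambda)$ for some $\mu$, and this forces $\mu=\lambda$. By density of the functions $g$, we get $B_\lambda=B'_\lambda$. So the symmetric coefficients agree. □

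The sufficiency part of the main theorem rests on two constructions. By a *network* we mean a finite directed graph, with loops and multiple edges allowed. Each edge $\gamma$ goes from a vertex $\gamma^-$ to a vertex $\gamma^+$. It carries a label $k_\gamma\in\mathbb Z^d$ and a conductance $c_\gamma(\lambda)$, which is a linear form with positive coefficients. The *tensor* $q$ of the network is defined by

$$q(\lambda)\xi\cdot\xi=\min_\varphi\sum_\gamma c_\gamma(\lambda)\big(k_\gamma\cdot\xi+\varphi(\gamma^+)-\varphi(\gamma^-)\big)^2,\tag{3}$$

where $\varphi$ runs over the real functions on the vertices.

In (3) the unknowns enter only through differences, whereas a pencil couples them arbitrarily. To bridge this gap we treat $\eta$ as a gradient in $r$ additional space directions with free boundary, as in the theory of thin domains.

**Proposition 3.2** *For all $d$ and $m$, every element of $\mathcal B^d_m$ is a uniform limit on $\Delta$ of tensors of networks.*

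*Proof.* It is enough to approximate the Schur complement $b$ of a positive pencil $M$. Approximate the eigenvectors of the $M_i$ by rational vectors and add small positive weights. We may thus assume that
$$M(\lambda)=\sum_{k\in F}c_k(\lambda)\,k\otimes k,$$
where $F\subset\mathbb Z^{d+r}$ is finite and contains the coordinate vectors, and each $c_k$ has positive coefficients. If $r=0$, this is the tensor of a network with one vertex. So let $r\ge1$, and write $k=(k',k'')\in\mathbb Z^d\times\mathbb Z^r$.

Take $Y=\{1,\dots,n\}^r$ as the vertex set, and let $Y_k=\{p\in Y:p+k''\in Y\}$. For $k\in F$ and $p\in Y_k$, draw an edge from $p$ to $p+k''$ with label $k'$ and conductance $n^{-r}c_k$. Let $q_n$ be the tensor of this network. The choice $\varphi(p)=\eta\cdot p$ gives $q_n\le b$.

For the opposite estimate, fix $\lambda\in\Delta$, $|\xi|=1$ and a minimizer $\varphi$ in (3). The constants below do not depend on $n,\lambda,\xi$. Let $\partial_j\varphi$ be the forward difference in the $j$-th direction, where it is defined. Since $F$ contains the coordinate vectors and $q_n\le b$, we have $n^{-r}\sum_p|\partial_j\varphi(p)|^2\le C$. Hence the numbers
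$$\eta_j=n^{-r}\sum_p\partial_j\varphi(p)$$
are bounded.

Join each $p\in Y_k$ to $p+k''$ by a shortest lattice path whose shape does not depend on $p$. These paths stay in $Y$. When we sum over $p$, a step in direction $\pm j$ contributes $\pm\sum\partial_j\varphi$ over a translate of $Y_k$. This omits $O(n^{r-1})$ terms of the sum defining $\eta_j$. By the Cauchy-Schwarz inequality, the omitted terms total $O(n^{r-1/2})$. Therefore
$$n^{-r}\sum_{p\in Y_k}\big(k'\cdot\xi+\varphi(p+k'')-\varphi(p)\big)=k\cdot(\xi,\eta)+O(n^{-1/2}).$$
Since $Y_k$ has at most $n^r$ points, the Cauchy-Schwarz inequality now gives
$$q_n(\lambda)\xi\cdot\xi\ge\sum_{k\in F}c_k(\lambda)\big(k\cdot(\xi,\eta)\big)^2-Cn^{-1/2}\ge b(\lambda)\xi\cdot\xi-Cn^{-1/2}.\qquad\square$$

The second construction draws a network in a torus. It is the only place where $d\ge3$ is used.

**Proposition 3.3** *Let $d\ge3$, $\alpha>0$, and let $b\in\mathcal B^d_m$ satisfy $b\ge\alpha I$ on $\Delta$. For every $\varepsilon>0$ there are smooth $\mathbb Z^d$-periodic scalar functions $c^1,\dots,c^m\ge\alpha$ such that*
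$$\Big\|\Big(\sum_i\lambda_ic^iI\Big)^{\rm hom}-b(\lambda)\Big\|\le\varepsilon\qquad\forall\,\lambda\in\Delta .$$

*Proof.* We first check that $b-\alpha|\lambda|I\in\mathcal B^d_m$. Adding a small multiple of $|\lambda|I$ to approximants of $b$, we can approximate $b$ by Schur complements $b'$ of positive pencils $M$, with $b'>\alpha I$ on $\Delta$. The inequalities $b'(e_i)>\alpha I$ show that the matrices $M_i-\alpha(I\oplus0)$ are positive definite. The Schur complement of their pencil is $b'-\alpha|\lambda|I$, which proves the assertion. By Proposition 3.2, we may therefore assume that $b=\alpha|\lambda|I+q$, where $q$ is the tensor of a network.

Place the vertices at points $x_p\in\mathbb R^d$ that are distinct in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Represent each edge $\gamma$ by a polygonal path from $x_{\gamma^-}$ to $x_{\gamma^+}+k_\gamma$, of length $\ell_\gamma>0$. Since $d\ge3$, general position allows us to make the projections of these paths an embedding of the graph in $\mathbb T^d$. Let $\Gamma$ be its image, and let $\nu_\gamma$ be the length measure on the projected path. With a smooth, even, nonnegative mollifier $\rho_t$, put
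$$\nu_\lambda=\sum_\gamma c_\gamma(\lambda)\ell_\gamma\nu_\gamma,\qquad a_t(\cdot,\lambda)=\alpha|\lambda|+\rho_t*\nu_\lambda .$$
The function $a_t$ is linear in $\lambda$, with smooth coefficients not smaller than $\alpha$.

Fix $\lambda\in\Delta$ and $\xi\in\mathbb R^d$. Call $w$ admissible if $w-\xi\cdot x$ is periodic. Then

$$\inf\Big\{\int_{\mathbb T^d}|\nabla w|^2d\nu_\lambda:\ w\text{ smooth and admissible}\Big\}=q(\lambda)\xi\cdot\xi.\tag{4}$$

Indeed, with $\varphi(p)=w(x_p)$, the increment of $w$ along $\gamma$ is the bracket in (3). The Cauchy-Schwarz inequality thus gives "$\ge$". Conversely, interpolate a minimizer of (3) linearly in arclength along each path. Approximate the interpolation in $H^1$ by smooth functions with the same end values that are constant near the vertices and the corners. Extend them as constants near those points, and as functions of the longitudinal coordinate near the straight pieces. Cutting off $w-\xi\cdot x$ away from $\Gamma$ gives admissible functions that prove "$\le$".

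For every admissible $w\in H^1_{\rm loc}$, Jensen's inequality and (4) yield
$$\int_{\mathbb T^d}a_t|\nabla w|^2\ge\alpha|\xi|^2+\int_{\mathbb T^d}|\nabla(\rho_t*w)|^2d\nu_\lambda\ge b(\lambda)\xi\cdot\xi .$$

For the upper bound, let $w$ be nearly optimal in (4). A finite union of segments has zero capacity when $d\ge3$. So there are smooth functions $\zeta$, equal to $1$ near $\Gamma$, with arbitrarily small norm in $H^1(\mathbb T^d)$. For $w'=\xi\cdot x+\zeta\,(w-\xi\cdot x)$ we have
$$\lim_{t\to0}\int_{\mathbb T^d}a_t|\nabla w'|^2=\alpha\int_{\mathbb T^d}|\nabla w'|^2+\int_{\mathbb T^d}|\nabla w|^2d\nu_\lambda .$$
Choosing first $w$ and then $\zeta$, we can make the right-hand side arbitrarily close to $b(\lambda)\xi\cdot\xi$.

Thus $(a_t(\cdot,\lambda)I)^{\rm hom}\to b(\lambda)$ for every $\lambda$. The convergence is uniform on $\Delta$ by Proposition 2.2 i). □

We can now describe the $G$-closure.

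**Theorem 3.2** *Let $d\ge3$, and let $b$ be an elliptic family with $\alpha I\le b\le\beta I$. The following conditions are equivalent:*

i) *$b\in\mathcal G$;*

ii) *$b(x,\cdot)\in\mathcal B^d_m$ for almost every $x\in\Omega$;*

iii) *$b$ is the $G$-limit of an equi-elliptic sequence $(b_k)_k$, where each $b_k$ is the $G$-limit of an equi-elliptic sequence of isotropic linear families bounded below by $\alpha I$.*

*When they hold, there are isotropic linear families $a_n\ge\alpha I$ with $D(a_n,b)\to0$. So Theorem 3.1 c) applies to this one sequence of coefficients, for all loads and obstacle maps. The implication* i) $\Rightarrow$ ii) *holds in every dimension.*

*Proof.* i) $\Rightarrow$ ii). Linear families satisfy ii). So we must show that ii) passes from an equi-elliptic sequence $(b_n)_n$ to its $G$-limit $b$. We regard families as bounded measurable maps from $\Omega$ into the separable space $C(\Delta;\mathbb S^d)$.

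Fix a cube $Q\subseteq\Omega$ and linearly independent functions $w_1,w_2,\ldots\in C_c^\infty(Q)$ whose span is dense in $H^1_0(Q)$. Let $P_r(x)$ be the $d\times(d+r)$ matrix $(I,\nabla w_1,\dots,\nabla w_r)$. By Proposition 2.2 iii), the mean
$$\frac1{|Q|}\int_QP_r(x)^Tb_n(x,\cdot)P_r(x)\,dx$$
belongs to the closed convex cone $\mathcal B^{d+r}_m$. It is positive definite on $\Delta$, so its Schur complement belongs to $\mathcal B^d_m$.

As $r\to\infty$, these Schur complements decrease to $[b_n(\cdot,\lambda)]_Q$. As $n\to\infty$, the latter converge to $[b(\cdot,\lambda)]_Q$. Both functions are continuous in $\lambda$ by Proposition 2.1, so they belong to $\mathcal B^d_m$ by Proposition 2.2 ii). Finally, let $Q$ shrink to a Lebesgue point $x$ of $b$. The harmonic and arithmetic means tend to $b(x,\lambda)$, and hence so does $[b(\cdot,\lambda)]_Q$. Thus $b(x,\cdot)\in\mathcal B^d_m$.

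ii) $\Rightarrow$ iii). For each open dyadic cube $Q$ of side $2^{-k}$ that meets $\Omega$, the mean of $b$ on $Q\cap\Omega$ belongs to $\mathcal B^d_m$ and lies between $\alpha I$ and $\beta I$. Proposition 3.3 gives a periodic isotropic linear family $a_Q\ge\alpha I$ whose homogenized matrix is within $1/k$ of this mean. Let $b_k=a_Q^{\rm hom}$ on $Q\cap\Omega$.

Then $\alpha I\le b_k\le(\beta+1)I$. By Lebesgue's differentiation theorem, $b_k(x,\cdot)\to b(x,\cdot)$ uniformly on $\Delta$ for almost every $x$. So $b_k$ $G$-converges to $b$.

For fixed $k$ there are finitely many cubes. Hence the linear families equal to $a_Q(nx,\lambda)$ on $Q\cap\Omega$ form an equi-elliptic sequence. By Proposition 2.1 and (2), this sequence $G$-converges to $b_k$.

iii) $\Rightarrow$ i) holds by the definition of $\mathcal G$.

For the last assertion, Theorem 3.1 b) gives $D(b_k,b)\to0$. It also allows us to choose isotropic linear families $a_k\ge\alpha I$ with $D(a_k,b_k)\le1/k$. □

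Condition ii) refers to pencils of unrestricted size. For at most three criteria it can be checked on the function itself.

**Theorem 3.3** *If $m\le3$, then $\mathcal B^d_m=\mathcal P^d_m$ for every $d\ge1$.*

*Proof.* By Proposition 2.2 iv), only the inclusion $\mathcal P^d_m\subseteq\mathcal B^d_m$ has to be proved. Adding dummy variables and then restricting to a face of $\Delta$, we may take $m=3$. Let $b\in\mathcal P^d_3$. Adding $\delta|\lambda|I$ and using that $\mathcal B^d_3$ is closed, we may assume $\operatorname{Re}b>0$ on $\Pi^3$. Put $R=b^{-1}$.

*Step 1: measures.* For $z\in\Pi^3$, the numbers $t\in\mathbb C$ with $tz\in\Pi^3$ form an open convex cone. By analytic continuation, $R(tz)=t^{-1}R(z)$ on this cone. So $R$ extends holomorphically, by homogeneity, to $\bigcup_{|t|=1}t\Pi^3$.

Fix $y\in\mathbb R^3$. The function $\zeta\mapsto R(\zeta e-y)$ is holomorphic outside $[\min y_j,\max y_j]$ and real on the rest of the real axis. It vanishes at infinity and has negative imaginary part for $\operatorname{Im}\zeta>0$. Nevanlinna's representation gives a positive semidefinite matrix measure $\mu_y$ on that interval such that
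$$R(\zeta e-y)=\int\frac{d\mu_y(\tau)}{\zeta-\tau}.$$
Let $p_k(y)$ be the homogeneous term of degree $k$ in the Taylor series of $R(e-y)$ at $y=0$. Since $R(\zeta e-y)=\zeta^{-1}R(e-y/\zeta)$, we have $\int\tau^kd\mu_y=p_k(y)$.

*Step 2: a Hilbert space.* Put
$$y(\theta)=\big(\cos(\theta-2\pi j/3)\big)_{j=1}^3,\qquad\omega(\theta)=\max_jy_j(\theta).$$
The measures $\mu_{y(\theta)}$ are supported in $[-1,1]$. They depend weakly continuously on $\theta$, because their moments are continuous. Let $\mathcal K$ be the $L^2$ space of $\mathbb C^d$-valued functions of $(\theta,\tau)$ for the matrix measure $d\mu_{y(\theta)}(\tau)\,d\theta/2\pi$, $0\le\theta<2\pi$. We identify $\xi\in\mathbb C^d$ with a constant function.

Let $W$ and $T$ be the multiplications by $\mathrm e^{i\theta}$ and by $\tau$. They commute, $W$ is unitary and $T$ is self-adjoint. The trigonometric polynomial $p_k(y(\theta))$ has only the frequencies $-k,-k+2,\dots,k$. Therefore

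$$\langle W^nT^k\xi,\xi'\rangle_{\mathcal K}=\int_0^{2\pi}\mathrm e^{in\theta}\langle p_k(y(\theta))\xi,\xi'\rangle\frac{d\theta}{2\pi},\quad\text{which is }0\text{ if }n>k\text{ or }n-k\text{ is odd.}\tag{5}$$

Let $\mathcal K_+$ be the closed span of the vectors $W^{k+2j}T^k\xi$, with $j,k\ge0$. It is invariant under $W^2$ and $WT$. Define
$$H=\mathcal K_+\ominus W^2\mathcal K_+ .$$
By (5), the constants belong to $H$. The spaces $W^nH$, $n\in\mathbb Z$, are mutually orthogonal. For even differences of the exponents this follows from the definition of $H$, and for odd differences from (5).

*Step 3: linearization.* For $h\in H$ and $g\in\mathcal K_+$,
$$\langle WTh,W^4g\rangle=\langle h,W^2(WTg)\rangle=0 .$$
So $WTh\in\mathcal K_+\ominus W^4\mathcal K_+=H\oplus W^2H$. Write $WTh=Xh+W^2X'h$, with bounded operators $X,X'$ on $H$. For $h'\in H$,
$$\langle X'h,h'\rangle=\langle WTh,W^2h'\rangle=\langle h,WTh'\rangle=\langle h,Xh'\rangle .$$
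Hence $X'=X^*$, and $Th=W^{-1}Xh+WX^*h$.

Put $T_\theta=\mathrm e^{-i\theta}X+\mathrm e^{i\theta}X^*$. The rule $\mathrm e^{in\theta}h\mapsto W^nh$ defines an isometry $J$ from $L^2(d\theta/2\pi;H)$ into $\mathcal K$. It commutes with multiplication by continuous functions of $\theta$, and it intertwines multiplication by $T_\theta$ with $T$. Since $\tau\le\omega(\theta)$ on the support of $\mu_{y(\theta)}$, for every continuous periodic $\chi$ we get
$$\int_0^{2\pi}|\chi(\theta)|^2\langle(\omega(\theta)-T_\theta)h,h\rangle\frac{d\theta}{2\pi}=\langle(\omega-T)J(\chi h),J(\chi h)\rangle\ge0 .$$
Also, by (5), the functions $\langle T_\theta^k\xi,\xi'\rangle_H$ and $\langle p_k(y(\theta))\xi,\xi'\rangle$ have the same Fourier coefficients. By continuity, for all $\theta$,

$$T_\theta\le\omega(\theta)I,\qquad\langle T_\theta^k\xi,\xi'\rangle_H=\langle p_k(y(\theta))\xi,\xi'\rangle.\tag{6}$$

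*Step 4: the pencil.* Both $y(\theta)$ and $T_\theta$ are linear in $(\cos\theta,\sin\theta)$. Every $\lambda\in\mathbb R^3$ can be written as $se-\rho\,y(\theta)$ with $\rho\ge0$, and the formula $E(\lambda)=sI-\rho T_\theta$ defines a linear map from $\mathbb R^3$ into the self-adjoint operators on $H$. By (6),
$$E(\lambda)\ge(s-\rho\,\omega(\theta))I=(\min_j\lambda_j)I .$$
The Neumann series and (6) give, for real $\xi$ and $\lambda$ near $e$,
$$\langle E(\lambda)^{-1}\xi,\xi\rangle_H=\sum_k\frac{\rho^k}{s^{k+1}}\,p_k(y(\theta))\xi\cdot\xi=R(\lambda)\xi\cdot\xi .$$
By analyticity, the first and last members agree on all of $]0,\infty[^3$.

Regard $H$ as a separable real Hilbert space, and let $\iota:\mathbb R^d\to H$ be the inclusion of the constants. Then $\iota^*E(\lambda)^{-1}\iota=b(\lambda)^{-1}$, and in particular $\iota^*\iota=b(e)^{-1}$. Consequently, for $\lambda\in\,]0,\infty[^3$,
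$$b(\lambda)\xi\cdot\xi=\min\{\langle E(\lambda)h,h\rangle:\ \iota^*h=\xi\}.$$
The competitors are $h=\iota\,b(e)\xi+\eta$, with $\eta\in\ker\iota^*$. Restrict $\eta$ to increasing finite dimensional subspaces whose union is dense in $\ker\iota^*$. This produces Schur complements of nonnegative pencils that decrease to $b$ on $]0,\infty[^3$. By Proposition 2.2 ii), $b\in\mathcal B^d_3$. □

The bound on $m$ cannot be improved, even for isotropic matrices.

**Example 3.2** Let $m=4$. We use the linear coordinates $s=\frac14\sum\lambda_i$ and $y_j=\lambda_j-\lambda_4$, $j=1,2,3$.

*A necessary condition.* Let $b$ be the scalar Schur complement of a positive pencil $M$. After conjugation by $M(e)^{-1/2}$, on the plane $s=1$ one has $1/b=(I+X(y))^{-1}v\cdot v$, with $X(y)$ symmetric and linear in $y$. The term of degree six in the Taylor series is $|X(y)^3v|^2$, a sum of squares of cubic forms. Such sums form a closed cone. By Proposition 2.2 iv), the term of degree six of $1/b$ is therefore a sum of squares for every $b\in\mathcal B^1_4$ with $b(e)>0$.

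*A function that violates it.* By Choi and Lam [7], the biquadratic form
$$F(y,w)=\sum_jy_j^2w_j^2+y_1^2w_2^2+y_2^2w_3^2+y_3^2w_1^2-2\sum_{i<j}y_iy_jw_iw_j$$
is nonnegative on $\mathbb R^3\times\mathbb R^3$, while the sextic
$$F_0(y)=F\big(y,(y_2y_3,y_3y_1,y_1y_2)\big)=y_1^4y_3^2+y_2^4y_1^2+y_3^4y_2^2-3y_1^2y_2^2y_3^2$$
is not a sum of squares.

Write the vectors of $\mathbb R^7$ as $h=(h_0,v,w)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$, and let $o=(1,0,0)$. Define $C(y),L(y)\in\mathbb S^7$ by
$$C(y)h\cdot h=F(y,w),\qquad L(y)h\cdot h=2h_0\,y\cdot v+2(y_2v_3w_1+y_3v_1w_2+y_1v_2w_3).$$
Put
$$N=\Big(\frac s2I+tL(y)\Big)+\Big(\frac s2I-\frac\varepsilon sC(y)\Big),\qquad b=\frac1{N^{-1}o\cdot o}.$$

For small $t>0$, the first bracket is a positive pencil. For the second, fix a real unit vector $h$ and write $F(y,w)=|P_wy|^2$, with a real matrix $P_w$. The value of the second bracket on $h$ is the Schur complement of
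$$\begin{pmatrix}s/2&\sqrt\varepsilon\,(P_wy)^T\\ \sqrt\varepsilon\,P_wy&sI\end{pmatrix}.$$
For small $\varepsilon>0$, this is a positive pencil for all such $h$. Hence $N$ is positive definite on $\Delta$ and has positive definite real part on $\Pi^4$. It follows that $b\in\mathcal P^1_4$ and $b>0$ on $\Delta$.

Now $C(y)o=C(y)L(y)o=0$, and the last block of $L(y)^2o$ is $(y_2y_3,y_3y_1,y_1y_2)$. By the Neumann series, the term of degree six of $1/b$ on $s=1$ equals
$$t^4\big(\varepsilon F_0(y)+t^2|L(y)^3o|^2\big).$$
For fixed $\varepsilon$ and small $t$, this is not a sum of squares. So $b\notin\mathcal B^1_4$.

Restricting to a face of $\Delta$ and to a diagonal entry, we conclude that
$$b(\lambda_1,\lambda_2,\lambda_3,\lambda_4+\dots+\lambda_m)\,I\in\mathcal P^d_m\setminus\mathcal B^d_m$$
for all $m\ge4$ and $d\ge1$. By Theorem 3.2, this elliptic family does not belong to $\mathcal G$.

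**Remark 3.1** The two limits in Theorem 3.2 iii) cannot be reduced to one equi-elliptic limit. For $m=2$ and $d\ge3$, the family $(\lambda_1+\lambda_2+\sqrt{\lambda_1\lambda_2})I$ belongs to $\mathcal G$, by Theorems 3.2 and 3.3. It is not Lipschitz on $\Delta$, so Theorem 3.1 a) prevents it from being the $G$-limit of an equi-elliptic sequence of linear families.

## 4 Conclusions

For weak Vector Quasi-Variational Inequalities with $m$ linear symmetric elliptic operators and obstacle constraints, the following holds:

▷ Under equi-elliptic perturbations, a subsequence of the solution sets upper converges to the solution set of a relaxed problem. It also lower converges when the relaxed problem has one solution for each weight. The limit need not be a vector problem.

▷ For $d\ge3$, the $G$-closure consists exactly of the elliptic families that are almost everywhere limits of Schur complements of positive pencils. Isotropic criteria suffice to generate it.

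▷ For $d\ge3$, homogeneity and the Herglotz property describe this closure if and only if $m\le3$.

We have not determined the closure in the plane, where the networks of Proposition 3.2 cannot in general be embedded. The closure under prescribed bounds $\alpha,\beta$ and the nonsymmetric case are also left open.
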